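\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Cw}{\mathcal{C}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Equilibrium moving target defenses against stealthy sensor attacks that span several switching periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drawing the threshold of an anomaly detector at random limits what a stealthy sensor attack can achieve. Umsonst, Sar{\i}ta\c{s}, D\'an and Sandberg determined when such a moving target defense is a Bayesian Nash equilibrium strategy, for attacks that end before the threshold changes. We remove this restriction. The attack may span any number of periods and vary in size, and the defender may use any secret stationary threshold schedule. Assuming that every attacker type gains something at the lowest threshold, we prove a necessary and sufficient condition for an equilibrium moving target defense to exist. For strictly increasing payoffs, it is the known condition with each impact multiplied by the number of periods. For such payoffs we also characterize the equilibria with independently drawn thresholds, which can fail to exist even when this condition holds. We give them in closed form for any number of attacker types that satisfy an ordering condition. Computing the equilibrium cost is NP-hard, but for a $\chi^2$ detector with power-law payoffs and $T$ equally influential periods, an explicit independent schedule comes within $O(T^{-2})$ of it.
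\end{abstract}

\section{Introduction}
An attacker who controls the sensor data of a feedback loop can move the physical process while keeping the anomaly detector below its threshold. A lower threshold leaves less room for such an attack, but it causes more false alarms \cite{Urbina}. A moving target defense (MTD) eases this conflict by choosing the threshold at random, so that the attacker does not know how much room it has.

Umsonst, Sar{\i}ta\c{s}, D\'an and Sandberg \cite{USDS} study this defense as a Bayesian game. The defender chooses among mean times between false alarms $\tau_1<\dots<\tau_m$ and pays $c_\text{F}/\tau_i$ for false alarms. An attacker of type $\phi$ has prior probability $\pi_\phi$, and $\I_i^\phi$ is its largest payoff that is stealthy for $\tau_i$. Their main theorem \cite[Thm.~1]{USDS} states that an equilibrium MTD exists if, and only if,
\begin{equation}\label{eq:old}
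\frac{c_\text{F}}{\tau_{m-1}}\le\frac{c_\text{F}}{\tau_m}+\sum_\phi\pi_\phi\I_m^\phi .
\end{equation}
They compute it with a linear program, and in closed form when there is one attacker type \cite[Prop.~2, Thm.~2]{USDS}.

These results require the attack to end before the next switch. It is suggested in \cite[Sec.~II-E]{USDS} that longer attacks can be analyzed similarly, because the thresholds are independent and identically distributed (iid). We analyze such attacks and find that independence itself becomes an issue. A defender who spreads its low thresholds over time can do strictly better than any iid defender.

\subsection{Contribution}
We let the attack span $T$ periods and let the thresholds form any stationary sequence that is hidden from the attacker. For $T=1$ this is the game of \cite{USDS}. Throughout, each type has a positive payoff at the lowest threshold.

First, we give a necessary and sufficient condition for the existence of an equilibrium MTD for every $T$ (Theorem~\ref{thm:exist}). Unlike \eqref{eq:old}, it does not need strictly increasing payoffs. If the payoff of type $\phi$ depends on $T_\phi$ periods and increases strictly in each, the condition reads
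\begin{equation}\label{eq:new}
\frac{c_\text{F}}{\tau_{m-1}}\le\frac{c_\text{F}}{\tau_m}+\sum_\phi\pi_\phi T_\phi\I_m^\phi .
\end{equation}

Second, for strictly increasing payoffs, we characterize all equilibria with iid thresholds (Theorem~\ref{thm:iid}). In each of them the attacker exceeds a common base level in at most one period. For $T=1$ this tells us, for each threshold, whether some equilibrium uses it (Corollary~\ref{cor:support}). Condition \eqref{eq:old} is the case of $\tau_{m-1}$.

Third, if the types are also ordered by the growth of their payoffs, we describe all iid equilibrium strategies explicitly (Theorem~\ref{thm:closed}). For $T=1$ this extends the closed form of \cite{USDS} from one type to any number of ordered types. For one type with a power-law payoff and a $\chi^2$ detector, it reduces the existence of an iid equilibrium MTD to two inequalities per threshold, for every $T$.

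We do not obtain a general formula for the equilibria that need memory. Instead, we show that computing the equilibrium cost is NP-hard (Proposition~\ref{prop:hard}), and we bound the loss of an explicit iid strategy in the $\chi^2$ case (Proposition~\ref{prop:near}).

\subsection{Related Work}
The closest work is \cite{USDS} and its single-type predecessor \cite{USS}. We take from them the model and the reduction of attack trajectories to finitely many impacts. Ghafouri \emph{et al.} \cite{Ghafouri} optimize deterministic time-varying thresholds, and Lis\'y \emph{et al.} \cite{Lisy} randomize the operating point of a classifier. Dritsoula \emph{et al.} \cite{Dritsoula} characterize the equilibria of a one-shot classification game. Roussillon and Loiseau \cite{RL} treat a Bayesian version, reduce it to a zero-sum game, and describe the defender's strategy by one parameter per type, found by optimization. We use the same zero-sum reduction.

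The advantage of evenly spaced inspections over independent ones is known from patrolling games; see Kempe \emph{et al.} \cite{KST} and Lin \cite{Lin}. Lemma~\ref{lem:union} adapts this idea. In those games the patrol resources are fixed and an attack has no adjustable size. Here both players choose a level in every period. The allocation in Section~\ref{sec:ordered} is a version with gains of the north-west corner rule for Monge transportation problems \cite{Hoffman}, and Lemma~\ref{lem:cross} is a standard single-crossing argument.

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$. The all-ones vector is $\one$, the $t$th unit vector is $e_t$, and vectors are compared entrywise. With $m\ge2$ and $c_\text{F}>0$, we set
\[
\gamma_i=\frac{c_\text{F}}{\tau_i},\qquad \delta_h=\gamma_{h-1}-\gamma_h>0\quad(2\le h\le m),
\]
and $\gamma_0=\infty$. For $\bj\in[m]^T$, the number of entries of $\bj$ that exceed $i$ is $\nu_i(\bj)$.

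\section{System Model}
This section recalls the closed loop of \cite{USDS} and states our assumptions on the two players.

\subsection{Plant, Controller, and Detector Model}
The plant and the controller are
\begin{align*}
x(k+1)&=Ax(k)+Bu(k)+w(k),\\
\hat x(k+1)&=A\hat x(k)+Bu(k)+L(\tilde y(k)-C\hat x(k)),
\end{align*}
with $u(k)=-K\hat x(k)$. Here $\tilde y(k)$ is the received version of the measurement $Cx(k)+v(k)$, and $w$ and $v$ are zero-mean noises. The residual $r(k)=\Sigma^{-1/2}(\tilde y(k)-C\hat x(k))$, normalized by the nominal covariance $\Sigma$, drives a detector
\[
x_D(k+1)=\theta(x_D(k),r(k)),\quad y_D(k+1)=d(x_D(k),r(k)).
\]
With tuning $\tau_i$, an alarm is raised when $y_D$ exceeds $J_D(\tau_i)$, where $0<J_D(\tau_1)<\dots<J_D(\tau_m)$.

\subsection{Attacker Model}
The attacker forges $\tilde y$ so that $r(k)=a(k)$ for $0\le k<N$, where it chooses the trajectory $a$. These steps fall into $T$ consecutive periods, and step $k$ lies in period $t(k)\in[T]$. For a \emph{profile} $\bj\in[m]^T$, let $\mathbb{A}(\bj)$ be the set of pairs $(a,x_D(0))$ for which
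\[
y_D(k+1)\le J_D(\tau_{j_{t(k)}}),\qquad 0\le k<N .
\]
There are $n$ attacker types, with priors $\pi_\phi>0$ and $\sum_\phi\pi_\phi\le1$. With the remaining probability there is no attack. Type $\phi$ receives $f_\phi(a)\ge0$ if no alarm occurs, and nothing otherwise. Its \emph{impacts} are
\[
\I^\phi(\bj)=\max_{\mathbb{A}(\bj)}f_\phi(a),\qquad \I^\phi_i=\I^\phi(i\one).
\]

\begin{assumption}\label{as:pos}
The sets $\mathbb{A}(\bj)$ are nonempty and compact, each $f_\phi$ is continuous, and $\I_1^\phi>0$ for all $\phi$.
\end{assumption}

The function $\I^\phi$ is always nondecreasing. Some results need the following counterpart of \cite[Assumption~8]{USDS}.

\begin{assumption}\label{as:strict}
Each $\I^\phi$ is strictly increasing in each of its $T$ arguments.
\end{assumption}

Our running example is the $\chi^2$ detector $y_D(k+1)=\|r(k)\|_2^2$ with power-law payoffs $f_\phi(a)=|\langle g_\phi,\mathbb{E}\{x(N)\}\rangle|^\kappa$, $\kappa\ge1$, and zero-mean initial states. The inner product is then a linear form $\sum_k\langle g_{\phi,k},a(k)\rangle$. Applying the Cauchy--Schwarz inequality to each term gives
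\begin{equation}\label{eq:chi}
\I^\phi(\bj)=\I_1^\phi\Big(\sum_{t=1}^T\omega_t^\phi z_{j_t}\Big)^{\kappa},\qquad z_i=\sqrt{\frac{J_D(\tau_i)}{J_D(\tau_1)}} .
\end{equation}
The weights $\omega_t^\phi$ sum to one and are proportional to $\sum_{k:t(k)=t}\|g_{\phi,k}\|_2$. Assumption~\ref{as:strict} holds when they are positive.

\subsection{Defender Model}
The defender uses $\tau_{X_t}$ in period $t$.

\begin{assumption}\label{as:stat}
The sequence $(X_t)$ is stationary, independent of the plant and the attack, and not observed by the attacker.
\end{assumption}

A \emph{strategy} of the defender is the law $P$ of $X=(X_1,\dots,X_T)$. We denote the law of $X_1$ by $p$ and put $s_h=\sum_{i\ge h}p_i$. The defender pays the attacker's payoff plus the false alarm cost
\begin{equation}\label{eq:fa}
\sum_{i=1}^mp_i\gamma_i=\gamma_m+\sum_{h=2}^m\delta_h(1-s_h).
\end{equation}

\begin{definition}
A strategy is an \emph{MTD} if $p$ is not a point mass. It is \emph{memoryless} if $X_1,\dots,X_T$ are independent. Its \emph{base} is the smallest $\ell$ with $p_\ell>0$.
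\end{definition}

Assumptions~\ref{as:pos} and~\ref{as:stat} hold throughout. Assumption~\ref{as:strict} is used only where it is stated.

\subsection{Discussion of the model}
Stationarity expresses that the defender does not know in which period the attack begins. It includes the iid switching of \cite{USDS}, and \eqref{eq:fa} is the false alarm cost used there. As in \cite{USDS}, switching itself is free. Strategies with memory rely on past thresholds staying secret, while memoryless ones do not. This is one reason to ask when the latter lose nothing.

\section{Problem Formulation}
In a \emph{Bayesian Nash equilibrium}, each attacker type maximizes its expected payoff given $P$. In turn, $P$ minimizes the defender's expected cost, averaged over the prior, among all stationary strategies. We then call $P$ an \emph{equilibrium strategy}. In particular, a memoryless equilibrium strategy must also withstand deviations with memory.

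\begin{problem}\label{pr:exist}
Decide whether some equilibrium strategy is an MTD, and whether it can be chosen memoryless.
\end{problem}

\begin{problem}\label{pr:compute}
Find such a strategy when there is one.
\end{problem}

\section{Finite Game Formulation}
We first replace trajectories by profiles. Let $S_P(\bj)=P(X\ge\bj)$. In the \emph{finite game}, type $\phi$ draws $\bj$ from a distribution $q_\phi$ and earns $S_P(\bj)\I^\phi(\bj)$. The worst-case cost of $P$ is
\[
\Cw(P)=\sum_ip_i\gamma_i+\sum_\phi\pi_\phi\max_{\bj}S_P(\bj)\I^\phi(\bj).
\]

\begin{lemma}\label{lem:finite}
The defender's strategies form the polytope $\Delta$ of laws under which $(X_1,\dots,X_{T-1})$ and $(X_2,\dots,X_T)$ have the same distribution. Both the original and the finite game have an equilibrium. In both, the equilibrium strategies are the minimizers of $\Cw$ over $\Delta$.
\end{lemma}

\begin{proof}
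A stationary sequence gives a law in $\Delta$. Conversely, for $P\in\Delta$, consider the Markov chain of order $T-1$ with transition probabilities $P(X_T\mid X_1,\dots,X_{T-1})$. Started from the common distribution, it is stationary and realizes $P$.

The false alarm cost does not depend on the attack. Hence, in both games, the equilibria are the saddle points of the defender's expected cost. The finite game has a saddle point by the minimax theorem.

An attack outside $\mathbb{A}(m\one)$ earns nothing. Any other attack lies in $\mathbb{A}(\bj)$ for a least $\bj$, and earns $S_P(\bj)f_\phi(a)\le S_P(\bj)\I^\phi(\bj)$. On the other hand, a maximizer of $f_\phi$ over $\mathbb{A}(\bj)$ earns at least $S_P(\bj)\I^\phi(\bj)$ for every $P$. Thus $\Cw$ is the worst-case cost in both games, and replacing profiles by maximizers preserves a saddle point. Once a saddle point exists, the defender's saddle-point strategies are exactly the minimizers of the worst-case cost.
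\end{proof}

From now on we work with the finite game and write $c^*=\min_\Delta\Cw$.

\begin{lemma}\label{lem:union}
For all $P\in\Delta$ and all $\bj$,
\begin{equation}\label{eq:union}
S_P(\bj)\ge1-\sum_{i<m}p_i\nu_i(\bj).
\end{equation}
For every $p$ with $T(1-p_m)\le1$ there is a strategy with marginal $p$, called \emph{spaced}, for which equality holds for all $\bj$.
\end{lemma}

\begin{proof}
We have $\sum_tP(X_t<j_t)=\sum_{i<m}p_i\nu_i(\bj)$, so \eqref{eq:union} is the union bound. For the spaced strategy, select $i<m$ with probability $Tp_i$. Then use index $i$ in every $T$th period, with a uniform phase, and index $m$ in the others. With the remaining probability, always use $m$. At most one of $X_1,\dots,X_T$ is below $m$, so the events $\{X_t<j_t\}$ are disjoint.
\end{proof}

For attacker strategies $q=(q_\phi)$, define
\begin{gather*}
\mu(\bj)=\sum_\phi\pi_\phi q_\phi(\bj)\I^\phi(\bj),\\
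V=\sum_{\bj}\mu(\bj),\qquad M_i=\sum_{\bj}\mu(\bj)\nu_i(\bj).
\end{gather*}
The defender's expected cost is $\bar c(P,q)=\sum_ip_i\gamma_i+\sum_{\bj}\mu(\bj)S_P(\bj)$. By Lemma~\ref{lem:union},
\begin{equation}\label{eq:lower}
\bar c(P,q)\ge\gamma_m+V+\sum_{i<m}p_i(\gamma_i-\gamma_m-M_i),
\end{equation}
with equality for spaced strategies.

\section{Equilibrium-based MTD}
We now solve Problem~\ref{pr:exist}, beginning with a case that can be checked by hand.

\subsection{An illustrative example}
Take $m=T=2$ and one type with $\pi_1=1$. Let the impact be $4$, $9$, or $16$ when zero, one, or two entries of $\bj$ equal $2$. This is \eqref{eq:chi} with $\kappa=z_2=2$ and equal weights. By \eqref{eq:union},
\[
\Cw(P)\ge\gamma_2+\delta_2p_1+\max\{4,\ 9(1-p_1),\ 16(1-2p_1)\}.
\]
Suppose that $9<\delta_2<32$. The right-hand side then has the unique minimizer $p_1=7/23$, and the spaced strategy attains it. Since $S_P(2,2)=1-2p_1+P(X_1=X_2=1)$, an equilibrium strategy never uses the low threshold twice in a row.

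Thus an equilibrium MTD exists in this range, although \eqref{eq:old} fails for $\delta_2>16$. Moreover, no equilibrium strategy in this range is memoryless, even when \eqref{eq:old} holds.

\subsection{Existence of an MTD strategy (Problem~\ref{pr:exist})}
Let $\mathcal{J}_\phi=\{\bj:\I^\phi(\bj)=\I_m^\phi\}$ be the set of profiles with full impact. For a probability vector $\beta$ on $[m-1]$, define
\[
\Psi(\beta)=\sum_\phi\pi_\phi\I_m^\phi\min_{\bj\in\mathcal{J}_\phi}\sum_{i<m}\beta_i\nu_i(\bj)-\sum_{i<m}\beta_i(\gamma_i-\gamma_m),
\]
and let $\Psi^*=\max_\beta\Psi(\beta)$.

\begin{theorem}\label{thm:exist}
Under Assumptions~\ref{as:pos} and~\ref{as:stat}, an equilibrium MTD exists if, and only if, $\Psi^*\ge0$. If $\Psi^*>0$, then every equilibrium strategy is an MTD, and some memoryless MTD has a lower worst-case cost than every constant threshold.

If each $\I^\phi$ depends on $T_\phi$ of its arguments and increases strictly in each of them, then $\Psi^*\ge0$ is equivalent to \eqref{eq:new}.
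\end{theorem}

\begin{proof}
A strategy that is not an MTD is a constant strategy $P_\ell$, which always uses index $\ell$. We first show that $P_\ell$ is not optimal for $\ell<m$. Consider the memoryless strategy that uses $m$ with probability $\epsilon$ and $\ell$ otherwise. A profile $\bj\le\ell\one$ earns at most $\I_\ell^\phi$. Any other profile earns at most $\epsilon\I_m^\phi$, which is below $\I_\ell^\phi$ for small $\epsilon>0$. The false alarm cost is below $\gamma_\ell$, so this strategy is strictly better than $P_\ell$.

Every $P\ne P_m$ has a marginal $p=(\epsilon\beta,1-\epsilon)$ with $\epsilon>0$. Restricting type $\phi$ to $\mathcal{J}_\phi$ and using \eqref{eq:union}, we get
\begin{equation}\label{eq:psi}
\Cw(P)\ge\Cw(P_m)-\epsilon\Psi(\beta).
\end{equation}
If $\Psi^*<0$, then $P_m$ is the only minimizer of $\Cw$, and no equilibrium MTD exists.

Now let $\beta$ attain $\Psi^*$ and let $\epsilon>0$ be small. Profiles in $\mathcal{J}_\phi$ earn at least $(1-T\epsilon)\I_m^\phi$, which exceeds the impact of every other profile. Hence all best responses lie in $\mathcal{J}_\phi$, and \eqref{eq:psi} is an equality for the spaced strategy. If $\Psi^*=0$, then $P_m$ is optimal by \eqref{eq:psi}, and so is this spaced MTD. If $\Psi^*>0$, then no constant strategy is optimal, so every equilibrium strategy is an MTD.

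For the memoryless strategy with the same marginal, the two sides of \eqref{eq:union} differ by $O(\epsilon^2)$. It is therefore better than $P_m$ when $\Psi^*>0$. The best memoryless strategy, which exists by compactness, is then strictly better than every constant one.

Under the last hypothesis, $\mathcal{J}_\phi$ consists of the profiles whose $T_\phi$ relevant entries equal $m$. The minimum in $\Psi$ is then $T_\phi$ for every $\beta$, so $\Psi^*=\sum_\phi\pi_\phi T_\phi\I_m^\phi-\delta_m$.
\end{proof}

\begin{remark}
For $T=1$, Theorem~\ref{thm:exist} also covers payoffs that saturate. The function $\Psi$ is then linear, and an equilibrium MTD exists if, and only if, some $i<m$ satisfies
\[
\gamma_i-\gamma_m\le\sum_{\phi:\ \I_i^\phi<\I_m^\phi}\pi_\phi\I_m^\phi .
\]
The hypothesis $\I_1^\phi>0$, which is tacit in \cite{USDS}, cannot be dropped. If $T=n=\pi_1=1$, $m=2$, $\I_1^1=0$ and $\delta_2<\I_2^1$, then $\Cw(P)=\gamma_1+p_2(\I_2^1-\delta_2)$, and only $P_1$ is optimal.
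\end{remark}

\subsection{Memoryless equilibria (Problem~\ref{pr:exist})}
A \emph{spike of height $h>\ell$ over $\ell$} is a profile $\ell\one+(h-\ell)e_t$.

\begin{theorem}\label{thm:iid}
Let Assumption~\ref{as:strict} hold, and let $P$ be memoryless with base $\ell$. Then $(P,q)$ is an equilibrium if, and only if, each $q_\phi$ is a best response to $P$ and
\begin{enumerate}
\item[(E1)] the attacker uses only $\ell\one$ and spikes over $\ell$;
\item[(E2)] for each $h>\ell$, the spikes of height $h$ have total $\mu$-weight $\delta_h$;
\item[(E3)] $TV\le\gamma_{\ell-1}-\gamma_m$.
\end{enumerate}
In that case $p$ has support $\{\ell,\dots,m\}$ and $c^*=\gamma_m+V$.
\end{theorem}

\begin{proof}
Suppose that the conditions hold. By (E1) and (E2), $M_i=\gamma_i-\gamma_m$ for $i\ge\ell$. By (E1) and (E3), $M_i=TV\le\gamma_i-\gamma_m$ for $i<\ell$. So \eqref{eq:lower} shows that every strategy costs at least $\gamma_m+V$ against $q$. Under $P$, a profile in (E1) can be detected in at most one period, so \eqref{eq:union} is an equality for it. Since $p_i=0$ for $i<\ell$, we obtain $\bar c(P,q)=\gamma_m+V$. Hence $(P,q)$ is an equilibrium.

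Conversely, let $(P,q)$ be an equilibrium. We begin with the support of $p$. A profile $\bj$ used by type $\phi$ earns $\I^\phi(\bj)\prod_ts_{j_t}\ge\I_1^\phi>0$. If $p_{j_t}=0$ for some $t$, then $j_t<m$ and $s_{j_t+1}=s_{j_t}$, so raising $j_t$ would be strictly better. Thus all entries of used profiles lie in the support of $p$. Next suppose that $p_i>0=p_{i+1}$ for some $i<m$. Moving the mass $p_i$ to $i+1$ changes only $s_{i+1}$, which occurs in no used profile, and it lowers the false alarm cost. This is impossible, so the support is $\{\ell,\dots,m\}$.

By independence, $P$ is positive on all of $\{\ell,\dots,m\}^T$. If $Q\in\Delta$ is supported on this set, then $(1+\epsilon)P-\epsilon Q\in\Delta$ for small $\epsilon>0$. As $\bar c(\cdot,q)$ is linear and minimized by $P$, every such $Q$ is a best response too.

We apply this to three kinds of strategies. The constant strategy $P_m$ shows that the optimal cost is $\gamma_m+V$. For $i<m$, let $Q_i$ be the spaced strategy with $p_i=1/T$ and $p_m=1-1/T$. Its cost is
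\begin{equation}\label{eq:Qi}
\bar c(Q_i,q)=\gamma_m+V+(\gamma_i-\gamma_m-M_i)/T .
\end{equation}
Therefore $M_i=\gamma_i-\gamma_m$ for $\ell\le i\le m$, the case $i=m$ being trivial. Finally, $P_\ell$ costs $\gamma_\ell+\mu(\ell\one)$, which must equal $\gamma_m+V$. It follows that
\[
\sum_{\bj:\ \nu_\ell(\bj)\ge1}\mu(\bj)=\gamma_\ell-\gamma_m=M_\ell=\sum_{\bj}\mu(\bj)\nu_\ell(\bj).
\]
So $\nu_\ell(\bj)\le1$ for every used profile, which is (E1). The spikes of height $h$ then have weight $M_{h-1}-M_h=\delta_h$, which is (E2). For $\ell=1$, (E3) is trivial. For $\ell>1$ we have $M_{\ell-1}=TV$, and (E3) follows from \eqref{eq:Qi} because $Q_{\ell-1}$ costs at least $\gamma_m+V$.
\end{proof}

For $T=1$ every strategy is memoryless, and we obtain a refinement of \eqref{eq:old} in the game of \cite{USDS} itself.

\begin{corollary}\label{cor:support}
Let $T=1$, let Assumption~\ref{as:strict} hold, and let $i<m$. Some equilibrium strategy has $p_i>0$ if, and only if, there are numbers $x_h^\phi\ge0$ such that
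\[
\sum_{h>i}x_h^\phi\le\pi_\phi\ \ (\phi\in[n]),\qquad \sum_\phi x_h^\phi\I_h^\phi\ge\delta_h\ \ (h>i).
\]
For $i=m-1$ this is \eqref{eq:old}.
\end{corollary}

\begin{proof}
If $p_i>0$, then (E2) shows that $x_h^\phi=\pi_\phi q_\phi(h)$ is a solution. Conversely, let $x$ be a solution and take any equilibrium $(p,q)$, with base $\ell$. If $\ell\le i$, then $p_i>0$ by Theorem~\ref{thm:iid}. Otherwise, (E2) and (E3) give $\mu(\ell)\le\delta_\ell$, and
\[
\sum_{h>i}s_h\delta_h\le\sum_\phi\pi_\phi\max_hs_h\I_h^\phi=\mu(\ell)+\sum_{h>\ell}s_h\delta_h .
\]
Since $s_h=1$ for $h\le\ell$, this forces $\ell=i+1$ and $\mu(\ell)=\delta_\ell$.

Replace $p$ by $(1-\epsilon)p+\epsilon e_i$. The payoffs of all $h\ge\ell$ are multiplied by $1-\epsilon$. For small $\epsilon>0$, the other payoffs stay below $(1-\epsilon)\I_\ell^\phi$. So $q$ remains a best response. Conditions (E1)--(E3) hold with base $i$, because $\mu(\ell)=\delta_\ell$ and $V=\gamma_i-\gamma_m$.
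\end{proof}

\section{Computing an MTD strategy (Problem~\ref{pr:compute})}
We first consider arbitrary payoffs, then ordered types, and finally the $\chi^2$ detector.

\subsection{General case}
By Lemma~\ref{lem:finite}, the equilibrium strategies solve the linear program
\begin{align*}
\min_{P\in\Delta,\ v}\quad&\sum_ip_i\gamma_i+\sum_\phi\pi_\phi v_\phi\\
\text{s.t.}\quad&v_\phi\ge S_P(\bj)\I^\phi(\bj)\quad\text{for all }\phi\text{ and }\bj .
\end{align*}
Its size is exponential in $T$. Unless $\mathrm{P}=\mathrm{NP}$, no reformulation gives a polynomial-time method.

\begin{proposition}\label{prop:hard}
Computing $c^*$ from $T$, $(\gamma_i)$, $(z_i)$ and $\I_1^1$ is NP-hard, even for one type whose payoff is \eqref{eq:chi} with $\kappa=1$ and equal weights.
\end{proposition}

\begin{proof}
We reduce from the NP-complete problem \textsc{Partition} \cite{Karp}. It asks whether positive integers $\alpha_1,\dots,\alpha_T$ with even sum $2\alpha$ have a subset with sum $\alpha$. Put $\Theta=2T\alpha+1$, $Z=\Theta^{T+1}$, and $m=2T+1$. Let $\zeta_1<\dots<\zeta_m$ consist of $Z$ and the pairs
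\[
Z+\Theta^t,\quad Z+\Theta^t+\alpha_t\qquad(t\in[T]).
\]
Set $\pi_1=1$ and $\I(\bj)=\sum_t\zeta_{j_t}$, which is \eqref{eq:chi} with $z_i=\zeta_i/Z$. Further, set
\[
U=TZ+\sum_{t=1}^T\Theta^t+\alpha,\qquad\gamma_i=1+(m-i)U/2 .
\]
All these numbers have polynomially many digits. By uniqueness of expansions in base $\Theta$, $\I(\bj)=U$ holds exactly when $\bj$ takes one member of each pair and the selected $\alpha_t$ sum to $\alpha$.

If a partition exists, let the attacker choose with equal probability between such a profile and the one that takes the other member of each pair. Then $V=U$ and $M_i=(m-i)U/2=\gamma_i-\gamma_m$. By \eqref{eq:lower}, $c^*\ge\gamma_m+U$.

If no partition exists, let $\lambda=1/(2U-TZ)$ and $p_i=\lambda(\zeta_{i+1}-\zeta_i)$ for $i<m$. Then $T(1-p_m)=T\lambda(\zeta_m-Z)\le T\lambda Z\le1$, so the spaced strategy $P$ exists. It has $S_P(\bj)=\lambda(2U-\I(\bj))$. By \eqref{eq:fa}, its false alarm cost is $\gamma_m+\lambda U(U-TZ)$. Hence
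\[
c^*\le\Cw(P)=\gamma_m+U-\lambda\min_{\bj}(\I(\bj)-U)^2<\gamma_m+U .\qedhere
\]
\end{proof}

\subsection{Special case: ordered types}\label{sec:ordered}
Let Assumption~\ref{as:strict} hold and fix $\ell<m$. For $h\ge\ell$, put
\[
H_h^\phi=\max_{t\in[T]}\I^\phi(\ell\one+(h-\ell)e_t),
\]
and for $h>\ell$ put $\rho_h^\phi=H_{h-1}^\phi/H_h^\phi\in(0,1)$ and $\rho_h^{n+1}=1$. We call the types \emph{ordered at $\ell$} if $\rho_h^1\le\dots\le\rho_h^n$ for all $h>\ell$.

The payoffs \eqref{eq:chi} have $H_h^\phi=\I_1^\phi(z_\ell+\bar\omega^\phi(z_h-z_\ell))^\kappa$, where $\bar\omega^\phi=\max_t\omega_t^\phi$. They are therefore ordered at every $\ell$ once the types are numbered by decreasing $\bar\omega^\phi$. For $T=1$, payoffs $\I_1^\phi z_h^{\kappa_\phi}$ with different exponents are ordered by decreasing $\kappa_\phi$.

We try to meet (E2) with the following \emph{greedy allocation} $x$. Type $\phi$ starts with mass $\pi_\phi$. For $h=m,m-1,\dots,\ell+1$ in turn, assign masses $x_h^\phi$ to height $h$, always from the lowest-numbered type with mass left, until $\sum_\phi x_h^\phi H_h^\phi=\delta_h$. Let $b$ be the first height that cannot be completed, and let $b=\ell$ if there is none. All mass not used above $b$ is assigned to $b$. Each step completes a height or exhausts a type, so there are $O(m+n)$ steps.

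For $h>b$, let $\phi_h^-$ be the last type that contributes to height $h$. Let $\phi_h^+$ be the first type with mass left afterwards, or $n+1$ if there is none. These two types coincide unless a type is exhausted at the moment when $h$ is completed.

\begin{lemma}\label{lem:cross}
Let the types be ordered at $\ell$, and let $\sigma_b\ge\dots\ge\sigma_m>0$. The allocation $x$ assigns each type $\phi$ only to maximizers of $\sigma_hH_h^\phi$ over $b\le h\le m$ if, and only if,
\begin{equation}\label{eq:box}
\rho_h^{\phi_h^-}\sigma_{h-1}\le\sigma_h\le\rho_h^{\phi_h^+}\sigma_{h-1}\qquad(b<h\le m).
\end{equation}
\end{lemma}

\begin{proof}
Type $\phi$ weakly prefers $h$ to $h-1$ exactly when $\sigma_h\ge\rho_h^\phi\sigma_{h-1}$. Type $\phi_h^-$ uses $h$, and type $\phi_h^+$ uses $h-1$ if $\phi_h^+\le n$. Together with $\sigma_h\le\sigma_{h-1}$, this proves necessity.

Conversely, assume \eqref{eq:box} and let type $\phi$ use height $h'$. For $b<h\le h'$ we have $\phi\le\phi_h^-$, so $\sigma_h\ge\rho_h^\phi\sigma_{h-1}$. For $h>h'$ we have $\phi\ge\phi_h^+$, so $\sigma_h\le\rho_h^\phi\sigma_{h-1}$. Thus $\sigma_hH_h^\phi$ is nondecreasing up to $h'$ and nonincreasing afterwards.
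\end{proof}

\begin{theorem}\label{thm:closed}
Let Assumption~\ref{as:strict} hold and let the types be ordered at $\ell<m$. A memoryless strategy with base $\ell$ is an equilibrium strategy if, and only if,
\begin{enumerate}
\item[(C1)] $b=\ell$, and $V_\ell=\sum_{\phi,h}x_h^\phi H_h^\phi$ satisfies $TV_\ell\le\gamma_{\ell-1}-\gamma_m$;
\item[(C2)] the inequalities \eqref{eq:box} hold with $\sigma=s$;
\item[(C3)] $\I^\phi(\bj)\prod_ts_{j_t}\le\max_{h\ge\ell}s_hH_h^\phi$ for all $\phi$ and all $\bj\ge\ell\one$ with $\nu_\ell(\bj)\ge2$.
\end{enumerate}
In that case $c^*=\gamma_m+V_\ell$. If $b=\ell$, then (C2) is satisfied by
\begin{equation}\label{eq:closed}
s_h=\prod_{i=\ell+1}^{h}\rho_i^{\phi_i^-},\quad p_h=s_h-s_{h+1}\quad(\ell\le h\le m),
\end{equation}
where $s_{m+1}=0$. This is the only solution if $\phi_h^-=\phi_h^+$ for all $h$.
\end{theorem}

\begin{proof}
Assume (C1)--(C3). Let type $\phi$ play, with probability $x_h^\phi/\pi_\phi$, a profile that attains the maximum defining $H_h^\phi$. Entries below $\ell$ can be raised to $\ell$ without any risk of detection. So these profiles are best responses, by Lemma~\ref{lem:cross} and (C3). Conditions (E1)--(E3) follow from (C1), with $V=V_\ell$, and Theorem~\ref{thm:iid} applies.

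For the converse, consider any allocation $y\ge0$ to the heights $\ell,\dots,m$ with $\sum_hy_h^\phi=\pi_\phi$, and write $D_h(y)=\sum_\phi y_h^\phi H_h^\phi$. For every vector $\sigma\ge0$,
\begin{equation}\label{eq:dual}
\sum_{h\ge\ell}\sigma_hD_h(y)\le\sum_\phi\pi_\phi\max_{h\ge\ell}\sigma_hH_h^\phi ,
\end{equation}
with equality exactly when $y$ uses only maximizers.

Let $(P,q)$ be a memoryless equilibrium with base $\ell$. Let $y_h^\phi$ be $\pi_\phi$ times the probability that type $\phi$ uses height $h$, where $\ell\one$ has height $\ell$. The profiles used are best responses and satisfy (E1). Hence (C3) holds, each used profile of height $h$ attains $H_h^\phi$, and \eqref{eq:dual} is an equality for $(y,s)$. By (E2), $D_h(y)=\delta_h$ for $h>\ell$.

Define $\sigma_h=0$ for $h<b$, $\sigma_b=1$, and $\sigma_h=\rho_h^{\phi_h^-}\sigma_{h-1}$ for $h>b$. By Lemma~\ref{lem:cross}, \eqref{eq:dual} is an equality for $(x,\sigma)$. Since $D_h(x)=D_h(y)$ for $h>b$, comparison with $(y,\sigma)$ gives $D_b(y)\le D_b(x)$. If $b>\ell$, this reads $\delta_b\le D_b(x)$, although height $b$ was not completed. So $b=\ell$ and $D_\ell(y)\le D_\ell(x)$.

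Comparing $(x,s)$ with $(y,s)$ in \eqref{eq:dual} gives the reverse inequality. Therefore $V=V_\ell$, and (E3) yields (C1). Moreover, \eqref{eq:dual} is an equality for $(x,s)$, so Lemma~\ref{lem:cross} yields (C2). The statements on \eqref{eq:closed} follow from \eqref{eq:box} and $s_\ell=1$.
\end{proof}

\begin{corollary}\label{cor:one}
Let $T=1$, let Assumption~\ref{as:strict} and \eqref{eq:old} hold, and let the types be ordered at $1$. Let $b$ be the height at which the greedy allocation for $\ell=1$ stops. Then \eqref{eq:closed} with $\ell=b$ is an equilibrium MTD, and it is found in $O(m+n)$ arithmetic operations.
\end{corollary}

\begin{proof}
Here $H_h^\phi=\I_h^\phi$ does not depend on $\ell$, and (C3) is empty. By \eqref{eq:old}, height $m$ is completed, so $b<m$. If $b=1$, then (C1) is trivial. Otherwise $V_b<\gamma_b-\gamma_m+\delta_b=\gamma_{b-1}-\gamma_m$.
\end{proof}

For $n=1$ the product telescopes to $s_h=\I_\ell^1/\I_h^1$, which is the strategy of \cite[Thm.~2]{USDS}.

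\subsection{Special case: the $\chi^2$ detector}
In this subsection the payoffs are \eqref{eq:chi} with positive weights, and $\bar\omega^1\ge\dots\ge\bar\omega^n$.

\begin{corollary}\label{cor:chi}
Suppose that some $\ell<m$ satisfies
\begin{gather}
\sum_{h>\ell}\frac{\delta_h}{H_h^1}\le\pi_1,\label{eq:c1}\\
\sum_\phi\pi_\phi\I_\ell^\phi+\sum_{h>\ell}\delta_h\Big(1-\frac{\I_\ell^1}{H_h^1}\Big)\le\frac{\gamma_{\ell-1}-\gamma_m}{T}.\label{eq:c2}
\end{gather}
Then the memoryless strategy with base $\ell$ and
\begin{equation}\label{eq:schi}
s_h=\big(1+\bar\omega^1(z_h/z_\ell-1)\big)^{-\kappa}\qquad(h\ge\ell)
\end{equation}
is an equilibrium MTD. For $n=1$, a memoryless equilibrium MTD exists if, and only if, \eqref{eq:c1} and \eqref{eq:c2} hold for some $\ell<m$.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:c1} says that type~1 completes all heights. Then \eqref{eq:closed} becomes \eqref{eq:schi}, and the left-hand side of \eqref{eq:c2} is $V_\ell$. For $\bj\ge\ell\one$,
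\begin{equation}\label{eq:prod}
\frac{\I^\phi(\bj)}{\I_\ell^\phi}=\Big(1+\sum_t\omega_t^\phi\big(\tfrac{z_{j_t}}{z_\ell}-1\big)\Big)^\kappa\le\prod_t\frac1{s_{j_t}},
\end{equation}
because $\omega_t^\phi\le\bar\omega^1$ and $1+\sum_tu_t\le\prod_t(1+u_t)$ for $u_t\ge0$. This proves (C3). For $n=1$, the two inequalities are exactly (C1), which is necessary.
\end{proof}

Even when no memoryless equilibrium exists, the strategy $P^\circ$ given by \eqref{eq:schi} with $\ell=1$ can be nearly optimal. Let $\omega_{(1)}\ge\dots\ge\omega_{(T)}$ be the weights of type~1, and put
\begin{gather*}
c_0=\gamma_m+\sum_\phi\pi_\phi\I_1^\phi,\qquad W=\pi_1\I_1^1,\\
G(\omega)=\sum_{h=2}^m\delta_h\big(1-(1+\omega(z_h-1))^{-\kappa}\big).
\end{gather*}

\begin{proposition}\label{prop:near}
If $R=\lceil(\gamma_1-\gamma_m)/W\rceil\le T$, then
\[
G(\omega_{(R)})-\frac{G(\omega_{(R)})^2}{W}\le c^*-c_0\le\Cw(P^\circ)-c_0=G(\omega_{(1)}).
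\]
In particular, for equal weights,
\[
\Cw(P^\circ)-c^*\le\frac{\kappa^2}{WT^2}\Big(\sum_{h=2}^m\delta_h(z_h-1)\Big)^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:prod}, the best payoff of type $\phi$ against $P^\circ$ is $\I_1^\phi$. With \eqref{eq:fa}, this gives the value of $\Cw(P^\circ)$.

For the lower bound write $G=G(\omega_{(R)})$. Since $c^*\ge c_0$, we may assume $G\le W$, so that $W'=W+G-G^2/W\ge W$. Let $Y$ be a random profile with independent entries. In each of the $R$ heaviest periods of type~1, let $Y_t=h$ with probability $\delta_h/(RW')$ for $h\ge2$. These probabilities sum to at most one. In all remaining cases let $Y_t=1$. Define
\[
\xi_t=\big(1+\omega_{(R)}(z_{Y_t}-1)\big)^\kappa-1,\qquad\eta_t=\frac{\xi_t}{1+\xi_t},
\]
and $\Xi=\sum_t\xi_t$. Then $\sum_t\mathbb{E}\{\eta_t\}=G/W'$.

The function $(1+u)^\kappa-1$ is convex and vanishes at zero, so it is superadditive for $u\ge0$. Hence $\I^1(Y)\ge\I_1^1(1+\Xi)$. Also,
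\begin{align*}
\frac1{1+\Xi}&=1-\sum_t\eta_t\Big(1-\sum_{t'\ne t}\frac{\xi_{t'}}{1+\Xi}\Big)\\
&\le1-\sum_t\eta_t+\sum_t\sum_{t'\ne t}\eta_t\eta_{t'} .
\end{align*}
Taking expectations and using independence, we get
\[
W'\,\mathbb{E}\{\I_1^1/\I^1(Y)\}\le W'-G+G^2/W'\le W .
\]
So the numbers $W'\Pr(Y=\bj)/(\pi_1\I^1(\bj))$ sum to at most one. Let type~1 play each $\bj$ with this probability and put the rest on $\one$. Let all other types play $\one$. Then $M_i=W'\,\mathbb{E}\{\nu_i(Y)\}=\gamma_i-\gamma_m$ for all $i$, and $V\ge W'+\sum_{\phi>1}\pi_\phi\I_1^\phi$. By \eqref{eq:lower}, $c^*\ge c_0+W'-W$, as claimed. The last statement follows from $1-(1+u)^{-\kappa}\le\kappa u$.
\end{proof}

\section{Numerical Evaluation}
The numbers below are direct evaluations of the preceding formulas.

\subsection{Two types in one period}
Let $T=1$, $m=3$, $\delta_2=1$ and $\delta_3=0.45$. Let the two types have impacts $(1,4,9)$ and $(1,2,3)$, with priors $0.1$ and $0.9$. Type~1 completes height $3$ with half of its mass, and type~2 completes height $2$. Corollary~\ref{cor:one} gives $s_2=1/2$ and $s_3=(1/2)(4/9)$, that is, $p=(1/2,\,5/18,\,2/9)$. The single-type formula with the same base gives $(3/4,\,5/36,\,1/9)$ for type~1 and $(1/2,\,1/6,\,1/3)$ for type~2. By (C2), neither is an equilibrium strategy here.

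\subsection{One type over many periods}
As in \cite{USDS}, we take $c_\text{F}=43200$, $\tau_i=10^i$ for $i\le6$, $\kappa=2$, and a $\chi^2$ detector with two outputs, so that $z_i=\sqrt i$. We set $\pi_1=1$ and $\I_1^1=267$, which approximately reproduces the single-type equilibrium reported there. For illustration we use equal weights, which are not those of the four-tank process.

By \eqref{eq:new}, an equilibrium MTD exists for every $T$. In Corollary~\ref{cor:chi}, the base $\ell=1$ always violates \eqref{eq:c1}, and $\ell\ge3$ always violates \eqref{eq:c2}. The base $\ell=2$ satisfies \eqref{eq:c1} for all $T$, and \eqref{eq:c2} exactly for $T\le7$. So a memoryless equilibrium MTD exists exactly for $T\le7$. The equilibrium cost is about $685.7$ for $T=1$ and $562.7$ for $T=7$.

For $T\ge8$ every equilibrium strategy has memory. Proposition~\ref{prop:near} gives $299.9\le c^*\le305.6$ for $T=100$ and $270.86\le c^*\le270.92$ for $T=1000$. In both cases the memoryless strategy $P^\circ$ already meets the upper bound.

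\section{Conclusions}
We extended the existence theorem of \cite{USDS} to attacks that span any number of switching periods and to stationary threshold schedules. For strictly increasing payoffs, we characterized when independent switching is an equilibrium strategy, and for ordered types we gave these strategies in closed form. Outside that range, equilibrium strategies need memory, and their cost is NP-hard to compute in general. Two questions remain open: whether this cost can be approximated to any accuracy in polynomial time, and how the equilibria change when switching is costly or past thresholds leak to the attacker.

\begin{thebibliography}{99}
\bibitem{Urbina}
D.~I. Urbina \emph{et al.}, ``Limiting the impact of stealthy attacks on industrial control systems,'' in \emph{Proc. ACM CCS}, 2016.

\bibitem{USDS}
D.~Umsonst, S.~Sar{\i}ta\c{s}, G.~D\'an, and H.~Sandberg, ``A Bayesian Nash equilibrium-based moving target defense against stealthy sensor attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~3, pp.~1659--1674, 2024. Numbering follows arXiv:2111.06682.

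\bibitem{USS}
D.~Umsonst, S.~Sar{\i}ta\c{s}, and H.~Sandberg, ``A Nash equilibrium-based moving target defense against stealthy sensor attacks,'' in \emph{Proc. IEEE CDC}, 2020, pp.~3772--3778.

\bibitem{Ghafouri}
A.~Ghafouri, W.~Abbas, A.~Laszka, Y.~Vorobeychik, and X.~Koutsoukos, ``Optimal thresholds for anomaly-based intrusion detection in dynamical environments,'' in \emph{Proc. GameSec}, 2016.

\bibitem{Lisy}
V.~Lis\'y, R.~Kessl, and T.~Pevn\'y, ``Randomized operating point selection in adversarial classification,'' in \emph{Proc. ECML PKDD}, 2014.

\bibitem{Dritsoula}
L.~Dritsoula, P.~Loiseau, and J.~Musacchio, ``A game-theoretic analysis of adversarial classification,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~12, no.~12, 2017.

\bibitem{RL}
B.~Roussillon and P.~Loiseau, ``Scalable optimal classifiers for adversarial settings under uncertainty,'' arXiv:2106.14702, 2021.

\bibitem{KST}
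D.~Kempe, L.~J. Schulman, and O.~Tamuz, ``Quasi-regular sequences and optimal schedules for security games,'' in \emph{Proc. ACM-SIAM SODA}, 2018.

\bibitem{Lin}
K.~Y. Lin, ``Optimal patrol of a perimeter,'' arXiv:1905.03600, 2019.

\bibitem{Hoffman}
A.~J. Hoffman, ``On simple linear programming problems,'' in \emph{Convexity}, Proc. Sympos. Pure Math., vol.~7. Amer. Math. Soc., 1963, pp.~317--327.

\bibitem{Karp}
R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp.~85--103.
\end{thebibliography}
\end{document}
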